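# Minimax Regret of Continuous Mean-Covariance Bandits with Full-Information and Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Continuous Mean-Covariance Bandit (CMCB) model of Du, Wang, Fang and Huang, a learner spreads weight over $d$ correlated options for $T$ rounds, and its utility is the mean reward minus $\rho$ times the variance. For full-information and semi-bandit feedback, the known upper bounds grow as $\sqrt T\ln T$, and the known lower bounds require $\rho$ to vanish with $T$. We improve both sides.

With full information, we determine the minimax regret up to universal constants for all $d$, $T$ and $\rho$. At long horizons it is $\Theta((\rho+1/\rho)\,d\ln T)$, even though the covariance may be singular.

With semi-bandit feedback and minimum weight $c$, the known bounds are $O((d^{3/2}+\rho d)\sqrt T\ln T)$ and $\Omega(\sqrt{cdT})$. We show that neither is tight. For every $c\in(0,1/2]$ and $d\ge28$, the long-horizon minimax regret is $\Theta(\sqrt{dT}+\rho d\sqrt T)$, with constants independent of $c$. We also identify a smaller optimal rate at short horizons.

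## 1 Introduction

Risk-aware bandit models judge a decision by the variability of its reward as well as by its mean [14]. When a decision mixes several options, as a portfolio does, that variability depends on their correlations. Du, Wang, Fang and Huang [4] introduced CMCB to study this situation. Under full-information feedback (CMCB-FI) and semi-bandit feedback (CMCB-SB), they proved $\tilde O(\sqrt T)$ upper bounds and $\Omega(\sqrt T)$ lower bounds.

These results leave two questions open. First, both lower bounds take the risk aversion $\rho$ of order $T^{-1/2}$ or smaller, so they do not apply to a learner whose attitude to risk is fixed. Second, the upper and lower bounds differ polynomially in $d$, and neither lower bound shows that learning the covariance has any cost.

We answer both questions. The table compares the bounds at long horizons, taking the worst case over covariances.

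| Setting | Upper bound in [4] | Lower bound in [4] (vanishing $\rho$) | This paper (every $\rho$) |
|---|---|---|---|
| CMCB-FI | $(1+\rho)\sqrt{dT}\ln T$ | $\sqrt T$ | $\Theta\big((\rho+1/\rho)\,d\ln T\big)$ |
| CMCB-SB | $(d^{3/2}+\rho d)\sqrt T\ln T$ | $\sqrt{cdT}$ | $\Theta\big(\sqrt{dT}+\rho d\sqrt T\big)$ |

Our contributions are the following.

- For CMCB-FI, we prove that the algorithm MC-Empirical of [4] has logarithmic regret on every instance, and we compute the exact coefficient of $\ln T$. We also prove that it is minimax optimal, up to universal constants, for all $d$, $T$ and $\rho$.
- For CMCB-SB, we give an algorithm, MC-MOSS, that removes a factor $d$ from the first term of the earlier bound and removes all logarithms.
- We prove a matching long-horizon lower bound. Its instances allow $\lfloor1/c\rfloor$ observations per round, but make it unprofitable to use more than four.
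- We give a second algorithm, MC-OMD, whose rate $(1+\rho)\sqrt{cdT}$ is optimal at short horizons when $cd$ is large.

Complete proofs are in the appendix.

## 2 Related Work

**(Risk-aware Bandits and Bandits with Covariance)** Mean-variance bandits with finitely many arms go back to Sani et al. [14]. Covariance-dependent bounds for combinatorial semi-bandits [3, 12, 19] concern a linear objective, where the covariance affects only the noise. Prediction with limited advice [13, 15] allows several observations per round, but the comparator is a single expert. The closest work is [4], and we know of no later improvement of its FI or SB bounds.

**(Estimation of Portfolios and Convex Aggregation)** Plug-in portfolios are known to have loss of order $d/n$ from $n$ Gaussian samples when the weights are unconstrained [9]. Under an $\ell_1$ constraint, entrywise estimates give order $\sqrt{\ln d/n}$ [5]. Strongly convex online optimization [8] gives logarithmic regret, but with a factor that diverges as the covariance becomes singular.

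Our FI rate is a cumulative, $\rho$-dependent counterpart of Tsybakov's rate for convex aggregation in regression [17]. Lecué [11] showed that empirical risk minimization attains that rate for bounded regression. Our proof of Theorem 1(b) adapts his use of Maurey's sampling method. Theorem 1(c) follows the classical approach to constrained M-estimators [16].

## 3 Continuous Mean-Covariance Bandits (CMCB)

We use the model of [4]. There are $d\ge2$ base arms, with i.i.d. reward vectors $\theta_t=\theta^*+\eta_t$. The noise has mean zero and covariance $\Sigma^*$, where $\Sigma^*_{ii}\le1$, and
$$\mathbb E\exp(u^\top\eta_t)\le\exp(u^\top\Sigma^*u/2)\qquad\text{for all }u\in\mathbb R^d .$$
We normalize $\theta^*\in[-1,1]^d$, since the minimax regret is infinite without a bound on the means.

The decision space $\mathcal D$ is a subset of the probability simplex $\triangle_d$. For a known $\rho>0$, define
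$$f(w)=w^\top\theta^*-\rho\,w^\top\Sigma^*w,\qquad \Delta(w)=f(w^*)-f(w),\qquad \mathcal R(T)=\sum_{t=1}^T\Delta(w_t),$$
where $w^*$ maximizes $f$ on $\mathcal D$. Note that $\Delta\le2+\rho$.

We write $R^*_{\rm FI}$ and $R^*_{\rm SB}$ for the minimax regrets in the two settings. Each is the infimum, over randomized algorithms that know $T$, of the supremum of $\mathbb E\mathcal R(T)$ over instances. All our lower bounds use Gaussian instances.

**Notations.** Let $\kappa=\min\{1,\rho\}$. Then $\rho\le(1+\rho)\kappa$ and $(1+\rho)/\kappa\asymp\rho+1/\rho$. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants. The letters $C$ and $c_0$ denote large and small positive universal constants. The map $\mathrm{clip}_B$ is the projection onto $[-B,B]$. Arm $i$ is *active* in $w$ if $w_i>0$.

## 4 CMCB with Full-Information Feedback (CMCB-FI)

Here $\mathcal D=\triangle_d$, and all of $\theta_t$ is revealed after round $t$.

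### 4.1 Algorithm for CMCB-FI

We analyze the algorithm of [4] without changing it.

> **Algorithm 1: MC-Empirical [4]**
> 1. Play the uniform vector in round 1.
> 2. After $n$ rounds, form the sample mean $\hat\theta_n$ and the sample covariance $\hat\Sigma_n$, normalized by $1/n$.
> 3. In round $n+1$, play a maximizer of $\hat f_n(w)=w^\top\hat\theta_n-\rho w^\top\hat\Sigma_nw$ on $\triangle_d$.

Let $r=\operatorname{rank}\Sigma^*$. Write $\Sigma^*=AA^\top$ with $A\in\mathbb R^{d\times r}$, and $\eta_t=Az_t$. Put $b=A^\top w^*$ and $\sigma_*^2=\|b\|^2=w^{*\top}\Sigma^*w^*$. Let $F$ be the set of indices at which $\nabla f(w^*)$ is largest, and let $\mathcal C$ be the convex cone generated by $\{A^\top(e_i-w^*):i\in F\}$. Finally, define
$$\Psi=(1+\rho)\cdot\begin{cases}\min\Big\{T,\ \sqrt{T\ln\dfrac{ed}{1\vee\kappa\sqrt T}}\Big\},&\kappa\sqrt T\le d,\\[2mm] \dfrac d\kappa\,\ln\dfrac{e\kappa\sqrt T}{d},&\kappa\sqrt T>d.\end{cases}$$

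**Theorem 1 (Upper Bound for CMCB-FI).** *On every instance, MC-Empirical satisfies the following.*

*(a) For all $T$,*
$$\mathbb E\mathcal R(T)\le\Delta(w_1)+Cr\Big[\Big(\frac1\rho+\rho\sigma_*^2\Big)\ln(eT)+\rho\Big].$$

*(b) For all $T$, $\mathbb E\mathcal R(T)\lesssim\Psi$.*

*(c) Let $\zeta$ be a centered Gaussian vector with the covariance of $z_1-2\rho(b^\top z_1)z_1$, and let $\Pi_{\mathcal C}$ be the Euclidean projection onto $\mathcal C$. Then*
$$\lim_{T\to\infty}\frac{\mathbb E\mathcal R(T)}{\ln T}=\frac{\mathbb E\|\Pi_{\mathcal C}\zeta\|^2}{4\rho}.$$

*Proof sketch.* With $v=w-w^*$, optimality gives $\Delta(w)\ge\rho\,v^\top\Sigma^*v$. The variance of the empirical comparison between $w$ and $w^*$ is also controlled by $v^\top\Sigma^*v$. Directions with little curvature therefore have little noise, which gives a rate $1/n$ with no eigenvalue condition. For small $n$, we apply the same variance bound on a grid of sparse portfolios. ∎

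**Remark 1.** Theorem 1 of [4] bounds the regret of this algorithm by an instance-dependent multiple of $\sqrt{dT}\ln T$. Part (a) replaces $\sqrt{dT}\ln T$ by $r\ln T$, and part (c) gives the exact leading effect of the covariance. For Gaussian rewards, $\zeta$ has covariance $(1+4\rho^2\sigma_*^2)I+4\rho^2bb^\top$. Parts (a) and (c) do not use the bound on $\theta^*$.

### 4.2 Lower Bound for CMCB-FI

We use a one-factor model in which one unknown number per arm determines both its mean and its exposure to a common risk. This single family covers small and large $\rho$.

**Theorem 2 (Lower Bound for CMCB-FI).** *For all $d\ge2$, $T\ge1$ and $\rho>0$, $R^*_{\rm FI}\gtrsim\Psi$. Hence $R^*_{\rm FI}\asymp\Psi$.*

**Remark 2.** The $\Omega(\sqrt T)$ bound of [4] is proved with $\rho=T^{-1/2}$. There $\Psi\asymp\min\{T,\sqrt{T\ln d}\}$, so the two results agree. For fixed $\rho$, square-root growth ends at $T\asymp d^2/\kappa^2$.

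## 5 CMCB with Semi-Bandit Feedback (CMCB-SB)

Fix $c\in(0,1/2]$. The decision space is
$$\triangle_d^c=\{w\in\triangle_d:\ w_i=0\text{ or }w_i\ge c\text{ for every }i\},$$
and only the rewards of active arms are revealed. At most $m=\lfloor1/c\rfloor$ arms are active. Define
$$\Phi=\min\{T,\sqrt{dT}\}+\rho\min\{T,d\sqrt T\}.$$

### 5.1 Algorithms for CMCB-SB

Both algorithms repeat each action twice. Block $s$ consists of rounds $2s-1$ and $2s$, and we set $D_s=(\theta_{2s-1}-\theta_{2s})/\sqrt2$. Then $\mathbb E D_{s,i}D_{s,j}=\Sigma^*_{ij}$.

The first algorithm keeps one index for each entry of $\theta^*$ and of $-\Sigma^*$. As in MOSS [1], the bonus depends on the horizon divided by the number of parameters. We use a polynomial bonus, so that fourth moments suffice for the analysis.

> **Algorithm 2: MC-MOSS**
> 1. Set $H=T/d$ for each parameter $i\in[d]$, and $H=T/d^2$ for each parameter $(i,j)\in[d]^2$.
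> 2. A parameter with no samples has index $U=1$. With $n\ge1$ samples of average $\hat\mu$, it has index $U=\mathrm{clip}_1(\hat\mu+H^{1/4}n^{-3/4})$.
> 3. In block $s$, play a maximizer of $\sum_iw_iU_i+\rho\sum_{i,j}w_iw_jU_{ij}$ on $\triangle_d^c$.
> 4. For all active $i,j$, give parameter $i$ the sample $\theta_{2s,i}$ and parameter $(i,j)$ the sample $-D_{s,i}D_{s,j}$.

The second algorithm runs mirror descent on $\triangle_d$ and rounds its iterates into $\triangle_d^c$. It uses importance weighting as in [15], and a sum of Shannon and Tsallis regularizers as in [20]. Put
$$k=m-1,\qquad \alpha=\frac{\sqrt d}{k},\qquad \delta=\min\Big\{1,\sqrt{\frac{d/k+\ln d}{T}}\Big\},\qquad\phi(x)=x\ln x-4\alpha\sqrt x .$$
Let $B_\phi$ be the Bregman divergence of $\sum_i\phi(x_i)$, and let $\mathcal X=\{x\in\triangle_d:\min_ix_i\ge\delta/d\}$.

> **Algorithm 3: MC-OMD**
> 1. Start from the uniform vector $x_1$.
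> 2. In block $s$, draw $I_1,\dots,I_m$ independently from $x_s$, and play $\frac1m\sum_le_{I_l}$.
> 3. Let $Y_i=(\theta_{2s,i}-2\rho D_{s,i}D_{s,I_m})/(1+\rho)$ and $q_i=1-(1-x_{s,i})^k$. Set $\hat g_{s,i}=\mathrm{clip}_{1/\sqrt\delta}(Y_i)/q_i$ for $i\in\{I_1,\dots,I_k\}$, and $\hat g_{s,i}=0$ otherwise.
> 4. Let $x_{s+1}$ maximize $\frac\delta6\hat g_s^\top x-B_\phi(x,x_s)$ on $\mathcal X$.

**Theorem 3 (Upper Bounds for CMCB-SB).** *For all $d,c,\rho,T$ and every instance:*

*(a) MC-MOSS has $\mathbb E\mathcal R(T)\lesssim\Phi$.*

*(b) MC-OMD has $\mathbb E\mathcal R(T)\lesssim(1+\rho)\sqrt{(cd+\ln d)T}+\rho cT$.*

**Remark 3.** The bound in Theorem 3 of [4] is at least of order $(d^{3/2}+\rho d)\sqrt T\ln T$ for every covariance, so part (a) improves it on every instance. Like the algorithm MC-UCB of [4], MC-MOSS solves a non-convex problem over $\triangle_d^c$. MC-OMD solves only convex problems. Restarting at doubling times removes the need to know $T$.

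### 5.2 Lower Bound for CMCB-SB

To obtain a bound that does not shrink with $c$, we must stop the learner from using its $m$ observations. We pair each main arm with a *key* arm that hedges it. Good portfolios have room for only two keys, and holding a main arm without its key is costly. We then hide a small change in one mean or one covariance entry.

**Theorem 4 (Lower Bounds for CMCB-SB).** *For all $c\in(0,1/2]$, $\rho>0$ and $T\ge1$:*

*(a) If $d\ge4m$, then $R^*_{\rm SB}\gtrsim c^3\Phi$.*

*(b) If $d\ge28$, then $R^*_{\rm SB}\gtrsim\min\{\kappa c^5T,\sqrt{dT}\}+\rho\min\{c^8T,d\sqrt T\}$.*

*(c) If $d\ge256m$, then $R^*_{\rm SB}\gtrsim(1+\rho)\min\{T,\sqrt{cdT}\}$.*

Theorems 3 and 4, together with $\Delta\le2+\rho$, give the following.

**Corollary 1 (Minimax Regret of CMCB-SB).**

*(a) If $d\ge4/c$, then $c^3\Phi\lesssim R^*_{\rm SB}\lesssim\Phi$ for all $T$ and $\rho$.*

*(b) If $d\ge28$ and $T\ge\max\{d^2c^{-16},\,d\kappa^{-2}c^{-10}\}$, then $R^*_{\rm SB}\asymp\sqrt{dT}+\rho d\sqrt T$.*

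*(c) If $cd\ge\max\{256,\ln d\}$ and $T\le d/(c\kappa^2)$, then $R^*_{\rm SB}\asymp(1+\rho)\min\{T,\sqrt{cdT}\}$.*

**Remark 4.** When $c$ is a constant, as in [4], part (a) settles the rate at every horizon. Part (b) shows that the benefit of a small $c$ eventually disappears. Some horizon condition is necessary in (b): for $\rho=1$ and large $d$, Theorem 3(b) is much smaller than $d\sqrt T$ whenever $T\ll d^2/c^2$.

## 6 Conclusion and Future Work

We determined the minimax regret of CMCB-FI for all parameters. For CMCB-SB, we determined it for constant $c$, and uniformly in $c$ at short and long horizons, under the conditions of Corollary 1. The exact dependence on $c$ at intermediate horizons remains open, and we do not claim that the exponents 16 and 10 are optimal. We have not studied full-bandit feedback.

## References

[1] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

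[2] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[3] R. Degenne, V. Perchet. Combinatorial semi-bandit with known covariance. NeurIPS, 2016.

[4] Y. Du, S. Wang, Z. Fang, L. Huang. Continuous mean-covariance bandits. NeurIPS, 2021. arXiv:2102.12090.

[5] J. Fan, J. Zhang, K. Yu. Asset allocation and risk assessment with gross exposure constraints for vast portfolios. arXiv:0812.2604.

[6] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[7] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[8] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[9] R. Kan, G. Zhou. Optimal portfolio choice with parameter uncertainty. J. Financial and Quantitative Analysis, 2007.

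[10] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[11] G. Lecué. Empirical risk minimization is optimal for the convex aggregation problem. Bernoulli, 2013.

[12] P. Perrault, V. Perchet, M. Valko. Covariance-adapting algorithm for semi-bandits with application to sparse rewards. COLT, 2020.

[13] E. M. Saad, G. Blanchard. Fast rates for prediction with limited expert advice. NeurIPS, 2021.

[14] A. Sani, A. Lazaric, R. Munos. Risk-aversion in multi-armed bandits. NeurIPS, 2012.

[15] Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.

[16] A. Shapiro. Asymptotic properties of statistical estimators in stochastic programming. Ann. Statist., 1989.

[17] A. Tsybakov. Optimal rates of aggregation. COLT, 2003.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

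[19] J. Zhou, P. Gaillard, T. Rahier, H. Zenati, J. Arbel. Towards efficient and optimal covariance-adaptive algorithms for combinatorial semi-bandits. arXiv:2402.15171.

[20] J. Zimmert, Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. AISTATS, 2020.

# Appendix

## A Technical Lemmas

The first lemma collects standard facts; see [18, Chapter 2].

**Lemma 1 (Sub-Gaussian Variables).** *Let $X,Y$ be centered sub-Gaussian variables, possibly dependent, with variance proxies $a^2$ and $a'^2$. Then $\mathbb E|X|^j\le C_ja^j$ and $\mathbb Ee^{X^2/(4a^2)}\le\sqrt2$. Moreover,*
$$\mathbb Ee^{\lambda(XY-\mathbb EXY)}\le e^{C\lambda^2a^2a'^2}\qquad\text{for }|\lambda|\le1/(Caa').$$

**Lemma 2 (Maurey's Sampling).** *Let $W=\frac1k\sum_{l\le k}e_{I_l}$, where the $I_l$ are i.i.d. with law $w\in\triangle_d$. Then $\mathbb EW=w$, and for every $S\succeq0$,*
$$\mathbb EW^\top SW\le w^\top Sw+\max_iS_{ii}/k.$$

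*Proof.* The left side equals $(1-1/k)w^\top Sw+\frac1k\sum_iw_iS_{ii}$. ∎

**One-factor instances.** For $\mu\in[0,1/2]^d$, let
$$\theta_{t,i}=\mu_i+\tfrac12\big((1-\mu_i)Z_t+\xi_{t,i}\big),$$
where all $Z_t$ and $\xi_{t,i}$ are independent standard Gaussians. Then $\Sigma^*_{ii}\le1/2$ and $\Sigma^*\succeq I/4$. Up to an additive constant,
$$f(w)=h(\mu^\top w)-\tfrac\rho4\|w\|^2,\qquad h(x)=\Gamma x-\tfrac\rho4x^2,\qquad\Gamma=1+\tfrac\rho2 .$$
On $[0,1]$ we have $\Gamma x/2\le h(x)\le\Gamma x$ and $h'\ge1$.

We reveal $Z_t$ after $w_t$ is chosen, which can only help the learner. Given $Z_t$, the arms are independent, and arm $i$ has law $N(Z_t/2+\mu_i(1-Z_t/2),\,1/4)$. Hence one observation of arm $i$ has Fisher information $5$ for $\mu_i$. Changing $\mu_i$ by $\varepsilon$ gives KL divergence $\frac52\varepsilon^2$ per observation.

**Lemma 3 (Sparse Prior).** *Let $\mathcal D=\triangle_d^c$ with $m=\lfloor1/c\rfloor$, or $\mathcal D=\triangle_d$ with $m=d$. For $0<\varepsilon\le1/2$, put $k=\min\{m,\lceil4\kappa/\varepsilon\rceil\}$ and $p=4k/d$, and assume $p\le1/2$. Independently for each $i$, let $\mu_i=\varepsilon$ with probability $p$ and $\mu_i=0$ otherwise.*

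*For $j\in\{0,1\}$, let $P^i_j$ be the joint law of $(\mu_l)_{l\ne i}$ and the history, given $\mu_i=j\varepsilon$. Fix a round $t$, and put*
$$\varphi_i=\min\{kw_{t,i}/8,\,1\},\qquad a_j=\frac1d\sum_i\mathbb E^i_j\varphi_i .$$
*Then $a_0\le p/16$. If $a_1\le1/512$, then $\mathbb E\Delta(w_t)\ge\Gamma\varepsilon/16$.*

*Proof.* Since $p\le1/2$, we have $\mathbb E_0^i\varphi_i\le2\mathbb E\varphi_i$. As $\sum_i\varphi_i\le k/8$, the first claim follows.

Shift $f$ so that $f(w)=h(\mu^\top w)-\frac\rho4(\|w\|^2-1/m)$. Call arm $i$ good if $\mu_i=\varepsilon$. By Chebyshev's inequality, there are at least $k$ good arms with probability at least $1/2$. Compare with the uniform vector on $k$ arms, chosen to be good when possible:
$$\mathbb Ef(w^*)\ge\frac{\Gamma\varepsilon}4-\frac\rho4\Big(\frac1k-\frac1m\Big)\ge\frac{\Gamma\varepsilon}8 .$$
The last step holds because either $k=m$, or $k\ge4\kappa/\varepsilon\ge2\rho/(\Gamma\varepsilon)$.

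An action has at most $m$ active arms, so $\|w\|^2-1/m\ge\sum_{i:w_i>0}(w_i-1/m)^2$. Therefore
$$f(w)\le\sum_{i\text{ good}}\Big[\Gamma\varepsilon w_i-\frac\rho4(w_i-1/m)_+^2\Big].$$
Each bracket is at most $\Gamma\varepsilon\min\{w_i,\,1,\,1/m+\Gamma\varepsilon/\rho\}$. From $k\le1+4\kappa/\varepsilon$ and $\Gamma/\rho\le3/(2\kappa)$, we get $k\min\{1,\Gamma\varepsilon/\rho\}\le7$. So each bracket is at most $\Gamma\varepsilon\min\{w_i,8/k\}$. It follows that
$$\mathbb Ef(w_t)\le\Gamma\varepsilon\,p\,\frac8k\,d\,a_1=32\,\Gamma\varepsilon a_1\le\frac{\Gamma\varepsilon}{16}.\qquad∎$$

The next lemma extends the change-of-measure argument of [2] to allow informative actions that are costly. Consider CMCB-SB with a base instance $0$, whose gap function is $\Delta_0$, and $K$ alternatives indexed by sets $a$ of arms. An action *covers* $a$ if all arms of $a$ are active. Let $N(w)$ be the number of alternatives that $w$ covers. Let $I_a(w)$ be the KL divergence from the feedback law of $w$ under $0$ to its law under $a$.

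**Lemma 4 (Hidden Alternative).** *Suppose that under each alternative $a$, every action that does not cover $a$ has gap at least $\gamma$. Suppose also that for all $w$,*
$$N(w)\le\nu\Big(1+\frac{\Delta_0(w)}\gamma\Big),\qquad\sum_aI_a(w)\le\iota\Big(1+\frac{\Delta_0(w)}\gamma\Big).$$
*If $K\ge\max\{4\nu,16\iota T\}$, then $R^*_{\rm SB}\ge\gamma T/4$.*

*Proof.* Fix an algorithm. We may assume its expected regret under $0$ is at most $\gamma T$. Let $T_a$ count the rounds that cover $a$. The hypotheses and the chain rule give
$$\frac1K\sum_a\mathbb E_0T_a\le\frac{2\nu T}K\le\frac T2,\qquad\frac1K\sum_a\mathrm{KL}(P_0\|P_a)\le\frac{2\iota T}K\le\frac18 .$$
By the inequalities of Pinsker and Jensen, $\frac1K\sum_a\mathbb E_aT_a\le3T/4$. So some alternative has regret at least $\gamma T/4$. ∎

We apply Lemma 4 to a base instance $N(0,\Sigma_0)$ and two kinds of alternatives.

- The *mean alternative* $\{i\}$ has mean $\varepsilon e_i$. It adds $\varepsilon w_i$ to $f$.
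- The *pair alternative* $\{i,j\}$ has covariance $\Sigma_0-\varepsilon(e_ie_j^\top+e_je_i^\top)$. It adds $2\rho\varepsilon w_iw_j$ to $f$.

In both cases $I_a(w)=0$ unless $w$ covers $a$. If the submatrix of $\Sigma_0$ on the active arms is at least $\lambda I$, and $\varepsilon\le\lambda/2$, then
$$I_{\{i\}}(w)\le\frac{\varepsilon^2}{2\lambda},\qquad I_{\{i,j\}}(w)\le\frac{2\varepsilon^2}{\lambda^2}.\tag{1}$$
The first bound is the formula for a Gaussian mean shift. For the second, the whitened perturbation has two nonzero eigenvalues $x$, with $|x|\le\varepsilon/\lambda\le1/2$. Each contributes $\frac12\big[\frac x{1-x}+\ln(1-x)\big]\le x^2$.

## B Proof for CMCB-FI

### B.1 Proof of Theorem 1

If $r=0$, there is no regret after round 1, so assume $r\ge1$. The vectors $z_t=A^+\eta_t$ have identity covariance and variance proxy $1$ in every unit direction. Fix $n\ge1$, write $\hat w=w_{n+1}$, and let bars denote averages over the first $n$ rounds. Define
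$$M=\frac1n\sum_{t\le n}z_tz_t^\top-\bar z\bar z^\top\succeq0,\qquad g=\bar z-2\rho(M-I)b .$$
For $w\in\triangle_d$, put $u=A^\top(w-w^*)$ and $\ell(w)=-\nabla f(w^*)^\top(w-w^*)$. Then $\|u\|\le2$, and $\ell(w)\ge0$ by optimality of $w^*$. Expanding the two quadratics gives
$$\Delta(w)=\ell(w)+\rho\|u\|^2,\qquad\hat f_n(w)-\hat f_n(w^*)=g^\top u-\ell(w)-\rho u^\top Mu.\tag{2}$$

**Part (a).** Let $\mathcal B_n$ be the event $\|M-I\|_{\rm op}>1/2$. At $w=\hat w$, the second expression in (2) is nonnegative. Hence
$$\Delta(\hat w)\le g^\top u+\rho u^\top(I-M)u\le\frac{\|g\|^2}\rho+\frac{\Delta(\hat w)}4+\frac{\Delta(\hat w)}2+4\rho\mathbf 1_{\mathcal B_n},$$
and so
$$\Delta(\hat w)\le4\|g\|^2/\rho+16\rho\mathbf 1_{\mathcal B_n}.\tag{3}$$

We have $\mathbb E\|\bar z\|^2=r/n$. By independence, Cauchy–Schwarz and Lemma 1,
$$\mathbb E\|(M-I)b\|^2\le\frac2n\mathbb E\big[\|z_1\|^2(b^\top z_1)^2\big]+2\,\mathbb E\big[\|\bar z\|^2(b^\top\bar z)^2\big]\lesssim\frac{r\sigma_*^2}n .$$

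For a fixed unit vector $e$, Lemma 1 and Chernoff's bound give $\Pr(|e^\top(M-I)e|>1/4)\le4\exp(-n/C)$. The unit sphere has a $1/4$-net of size at most $9^r$, and the operator norm is at most twice the maximum over this net [18, Chapter 4]. Thus $\Pr(\mathcal B_n)\le4\cdot9^r\exp(-n/C)$, which implies $\sum_n\Pr(\mathcal B_n)\lesssim r$.

By (3),
$$\mathbb E\Delta(w_{n+1})\lesssim\frac rn\Big(\frac1\rho+\rho\sigma_*^2\Big)+\rho\Pr(\mathcal B_n).\tag{4}$$
Summing over $n$ proves (a).

**Part (b).** Let $s=\kappa\sqrt n\le d$ and $L_n=\ln(ed/(1\vee s))\ge1$. We claim that
$$\mathbb E\Delta(\hat w)\lesssim(1+\rho)\sqrt{L_n/n}.\tag{5}$$

Let $S=\frac1n\sum_t\eta_t\eta_t^\top$. The exponential moment in Lemma 1 and Jensen's inequality give
$$\mathbb E\|\bar\eta\|_\infty^2\lesssim\frac{\ln(2d)}n,\qquad\mathbb E\max_iS_{ii}\lesssim1+\frac{\ln(2d)}n.\tag{6}$$

*Case $s<\sqrt{L_n}$.* Since $\hat w$ maximizes $\hat f_n$,
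$$\Delta(\hat w)\le(\hat f_n-f)(\hat w)-(\hat f_n-f)(w^*)\le2\|\bar\eta\|_\infty+\rho+\rho\,w^{*\top}Sw^*.$$
The expectation of the right side is at most $C\sqrt{\ln(2d)/n}+2\rho$. In this case $\ln(ed)\le2L_n$ and $\rho\le(1+\rho)\kappa\le(1+\rho)\sqrt{L_n/n}$. This gives (5).

*Case $s\ge\sqrt{L_n}$.* Define
$$\tilde f(w)=w^\top\hat\theta_n-\rho w^\top Sw,\qquad Q(w)=2[\tilde f(w)-\tilde f(w^*)]+\Delta(w).$$
Since $\hat f_n(w)=\tilde f(w)+\rho(w^\top\bar\eta)^2$, we have $\Delta(\hat w)\le Q(\hat w)+2\rho\|\bar\eta\|_\infty^2$.

Let $k=\lfloor s/\sqrt{L_n}\rfloor\in[1,d]$, and let $\mathcal N_k$ be the set of points of $\triangle_d$ whose coordinates are multiples of $1/k$. Then $|\mathcal N_k|\le(2ed/k)^k$. Apply Lemma 2 at $\hat w$, with the data fixed, and use the convexity of $\Delta$:
$$\Delta(\hat w)\le\max_{w\in\mathcal N_k}Q(w)+\frac{2\rho}k\max_iS_{ii}+2\rho\|\bar\eta\|_\infty^2.\tag{7}$$

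For fixed $w$, put $v=w-w^*$ and $v'=w+w^*$. Then $Q(w)=\frac1n\sum_t(2X_t-\Delta(w))$, where
$$X_t=v^\top\eta_t-\rho\big[(v^\top\eta_t)(v'^\top\eta_t)-v^\top\Sigma^*v'\big].$$
The variables $v^\top\eta_t$ and $v'^\top\eta_t$ have variance proxies $\|u\|^2\le4$ and $4$. Take $\lambda=c_0\rho/(1+\rho)^2$. By Cauchy–Schwarz, Lemma 1 and (2),
$$\mathbb Ee^{2\lambda X_t}\le e^{C\lambda^2(1+\rho)^2\|u\|^2}\le e^{\lambda\Delta(w)}.$$
So $\mathbb Ee^{\lambda nQ(w)}\le1$, and therefore $\mathbb E\max_{\mathcal N_k}Q\le\ln|\mathcal N_k|/(\lambda n)$.

Insert this and (6) into (7), and use $\ln(2d)\le k\ln(2ed/k)$:
$$\mathbb E\Delta(\hat w)\lesssim(1+\rho)\Big[\frac{k\ln(2ed/k)}{\kappa n}+\frac\kappa k\Big].$$
We have $s/(2\sqrt{L_n})\le k\le s/\sqrt{L_n}$, and hence $\ln(2ed/k)\le L_n+\ln(4\sqrt{L_n})\le3L_n$. This gives (5).

To finish, let $n_0=\min\{T,d^2/\kappa^2\}$. For $n\le n_0$ we have $L_n\le L_{n_0}+\frac12\ln(n_0/n)$, so (5) sums to $O((1+\rho)\sqrt{n_0L_{n_0}})$. If $T>d^2/\kappa^2$, then by (4) the remaining rounds cost $O((\rho+1/\rho)\,d\ln(eT/n_0))$. Together with $\Delta\le2+\rho$, this proves (b).

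**Part (c).** Let $u_n=A^\top(\hat w-w^*)$. By (2) and (4), $u_n\to0$ in probability. Hence
$$\nabla\hat f_n(\hat w)=\hat\theta_n-2\rho AM(b+u_n)\to\nabla f(w^*)$$
in probability. A maximizer on the simplex is supported on the largest coordinates of its gradient. So, with probability tending to one, $\hat w$ is supported on $F$.

The function $\ell$ vanishes on actions supported on $F$. On the event above, therefore, $\Delta(\hat w)=\rho\|u_n\|^2$, and $u_n$ maximizes $g^\top u-\rho u^\top Mu$ over the polytope $\operatorname{conv}\{A^\top(e_i-w^*):i\in F\}$. This polytope contains $0$ and agrees with $\mathcal C$ near $0$. By concavity, $u_n$ is also a maximizer over $\mathcal C$, with probability tending to one.

Now $\sqrt n\,g\Rightarrow\zeta$ and $M\to I$. The maximizer over $\mathcal C$ is positively homogeneous in $g$, and continuous in $(g,M)$ for $M\succ0$. Thus
$$\sqrt n\,u_n\Rightarrow\frac{\Pi_{\mathcal C}\zeta}{2\rho},\qquad n\Delta(\hat w)\Rightarrow\frac{\|\Pi_{\mathcal C}\zeta\|^2}{4\rho}.$$
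Both $\mathbb E\|\sqrt n\,g\|^4$ and $n^2\Pr(\mathcal B_n)$ are bounded in $n$. By (3), $n\Delta(\hat w)$ is bounded in $L^2$, so its expectation converges too. Summing over $n$ proves (c). ∎

### B.2 Proof of Theorem 2

We use the one-factor instances. Put $s=1\vee\kappa\sqrt T$ and $L=\ln(ed/s)$.

**Case (i): $L\ge73$.** Apply Lemma 3 with $\varepsilon=\frac1{100}\min\{1,\sqrt{L/T}\}$. Then $k\le401s$, so $\ln(1/p)\ge L-9\ge\max\{64,L/2\}$.

We use the variational inequality $\mathbb E_PX\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^X$ [7, Chapter 4] with $X=\varphi_i\ln(1/p)$. Since $e^X\le1+\varphi_i/p$,
$$\ln(1/p)\,\mathbb E_1^i\varphi_i\le\tfrac52\varepsilon^2T+\mathbb E_0^i\varphi_i/p.$$
Averaging over $i$ gives
$$a_1\le\frac{L/4000+1/16}{\ln(1/p)}\le\frac1{512}.$$
So the Bayes regret is at least $\Gamma\varepsilon T/16\gtrsim\Psi$.

**Case (ii): $L<73$ and $\kappa\sqrt T\ge1/100$.** Here $\kappa\sqrt T\gtrsim d$. Let $a=\kappa/(4d)\le1/8$. Draw the $\mu_i$ independently from the density $\frac2a\sin^2(\pi x/a)$ on $[0,a]$, whose Fisher information is $J=4\pi^2/a^2$. Put
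$$\bar\mu=\frac1d\sum_i\mu_i,\qquad\Lambda=\frac{2/\rho+1-\bar\mu}{1+\sum_i(\mu_i-\bar\mu)^2}\in\Big[\frac1{2\kappa},\frac3\kappa\Big].$$
Consider the vector $w_i^*=1/d+\Lambda(\mu_i-\bar\mu)$. It is positive, because $\Lambda a<1/d$. It satisfies $h'(\mu^\top w^*)=\rho\Lambda/2$, so all coordinates of $\nabla f(w^*)$ are equal. Hence it is optimal.

Since $|\partial\ln\Lambda/\partial\mu_i|\le4/7+1/4<1$,
$$\frac{\partial w_i^*}{\partial\mu_i}\ge\Lambda\Big(1-\frac1d-a\Big)\ge\frac1{8\kappa}.$$

We use the van Trees inequality [6]. For a smooth prior that vanishes at its endpoints and has information $J$, and data with Fisher information $\mathcal I$, it states that every estimator of a smooth function $\psi$ of the parameter has Bayes squared error at least $(\mathbb E\psi')^2/(\mathbb E\mathcal I+J)$.

Apply it to $w_{t,i}$ as an estimator of $w_i^*$, conditionally on $(\mu_j)_{j\ne i}$. By (2) and $\Sigma^*\succeq I/4$, we have $\Delta(w)\ge\frac\rho4\|w-w^*\|^2$. Therefore
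$$\mathbb E\mathcal R(T)\ge\frac{\rho d}{256\kappa^2}\sum_{t=1}^T\frac1{5(t-1)+J}\gtrsim(1+\rho)\frac d\kappa\ln\Big(1+\frac{\kappa^2T}{Cd^2}\Big)\gtrsim\Psi .$$
The last step uses $\kappa\sqrt T\gtrsim d$ and $L<73$.

**Case (iii): $L<73$ and $\kappa\sqrt T<1/100$.** Here $\rho=\kappa$ and $\Psi\lesssim\sqrt T$. Let $\varepsilon=1/(4\sqrt T)$, and take $\mu=\varepsilon e_i$ with $i$ uniform on $\{1,2\}$. Comparing with $e_i$ gives
$$\Delta(w)\ge\varepsilon(1-w_i)-\rho/4\ge\varepsilon(0.99-w_i).$$
The two laws of the history have KL divergence at most $5\varepsilon^2T=5/16$, and hence total variation distance at most $0.4$. So $\mathbb Ew_{t,i}\le0.7$, and the Bayes regret is at least $0.29\,\varepsilon T\gtrsim\sqrt T$. ∎

## C Proof for CMCB-SB

### C.1 Proof of Theorem 3

In this subsection $w_s$ denotes the action of block $s\le\lceil T/2\rceil$, so $\mathcal R(T)\le2\sum_s\Delta(w_s)$.

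**Part (a).** There are two families of parameters $\mu_a$ with weights $\pi_a$:

- the means, with $K=d$, $\mu_i=\theta_i^*$ and $\pi_i(w)=w_i$;
- the covariances, with $K=d^2$, $\mu_{ij}=-\Sigma^*_{ij}$ and $\pi_{ij}(w)=w_iw_j$.

In each family, $|\mu_a|\le1$ and $\sum_a\pi_a(w)=1$. Parameter $a$ is sampled exactly when $\pi_a(w_s)>0$. Since $w_s$ maximizes the index, $\sum_s\Delta(w_s)\le E_{\rm mean}+\rho E_{\rm cov}$, where for each family
$$E=\sum_s\sum_a\Big[\pi_a(w^*)\big(\mu_a-U_a(s)\big)+\pi_a(w_s)\big(U_a(s)-\mu_a\big)\Big].$$
Clipping gives $E\le4T$. It remains to prove $\mathbb EE\lesssim\sqrt{KT}$ when $H=T/K\ge1$.

The decision to sample precedes the block. So the successive samples of a parameter, extended by fresh copies if necessary, are i.i.d. By Lemma 1 they have bounded fourth moments. Let $\epsilon_n$ be the error of the average of the first $n$ samples, and let $b_n=H^{1/4}n^{-3/4}$. Clipping cannot increase $(U_a-\mu_a)_+$ or $(\mu_a-U_a)_+$. We will use
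$$(x-y)_+\le\min\{|x|,\,x^4/y^3\}\qquad(y>0).$$

Doob's inequality gives $\mathbb E\max_{2^j\le n<2^{j+1}}\epsilon_n^4\lesssim4^{-j}$. Therefore
$$\mathbb E\sup_n(-\epsilon_n-b_n)_+\lesssim\sum_{j\ge0}\min\{2^{-j/2},\,2^{j/4}H^{-3/4}\}\lesssim H^{-1/2}.$$
So the terms of $E$ that involve $w^*$ contribute $O(T/\sqrt H)$.

For the other terms, put $\tau=H^{-1/2}$. The sample count of $a$ increases whenever $\pi_a(w_s)>0$, so their sum is at most
$$2\tau T+\sum_a\Big[2+\sum_{n\ge1}(b_n-\tau)_++\sum_{n\ge1}(\epsilon_{a,n}-\tau)_+\Big].$$
The first inner sum is at most $\sum_{n\le H}b_n\le4\sqrt H$. The second has expectation at most $C\sum_n\min\{n^{-1/2},n^{-2}\tau^{-3}\}\lesssim\sqrt H$. Hence $\mathbb EE\lesssim T/\sqrt H+K\sqrt H\asymp\sqrt{KT}$.

**Part (b).** If $\delta=1$, the claim follows from $\Delta\le2+\rho$. So assume $\delta<1$. The played vector is feasible because $1/m\ge c$. By Lemma 2, its conditional expected utility is at least $f(x_s)-\rho/m$.

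Condition on the past. Each $Y_i$ is independent of $I_1,\dots,I_k$, has mean $\nabla_if(x_s)/(1+\rho)$, and has a bounded third absolute moment. Clipping at $\delta^{-1/2}$ changes its mean by at most $\delta\,\mathbb E|Y_i|^3$. Also $(1-x)^k\le1/(1+kx)$. Thus
$$\Big|\mathbb E\hat g_{s,i}-\frac{\nabla_if(x_s)}{1+\rho}\Big|\lesssim\delta,\qquad\mathbb E\hat g_{s,i}^2\lesssim\frac1{q_i}\le1+\frac1{kx_{s,i}}.\tag{8}$$

Put $y_s=\delta\hat g_s/6$ and $x^\circ=(1-\delta)w^*+\delta x_1\in\mathcal X$. The standard mirror descent inequality [10, Chapter 28] gives
$$\sum_sy_s^\top(x^\circ-x_s)\le B_\phi(x^\circ,x_1)+\sum_s\big[y_s^\top(x_{s+1}-x_s)-B_\phi(x_{s+1},x_s)\big].\tag{9}$$
Since $x_1$ is uniform and $\phi\le0$ on $[0,1]$, we have $B_\phi(x^\circ,x_1)\le\ln d+4d/k$.

Fix a coordinate, and write $x=x_{s,i}$ and $y=y_{s,i}$. We have $\phi''(x)=1/x+\alpha x^{-3/2}$. Because $x\ge\delta/d$,
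$$|y|\le\frac{\sqrt\delta}6\Big(1+\frac1{kx}\Big)\le\frac{x\phi''(x)}6 .$$
On $(0,2x]$ we have $\phi''\ge\phi''(x)/3$. So for $x'\le2x$,
$$y(x'-x)-B_\phi(x',x)\le y(x'-x)-\frac{\phi''(x)}6(x'-x)^2\le\frac{3y^2}{2\phi''(x)}.$$
The left side is concave in $x'$, zero at $x$, and nonpositive at $2x$. The final bound therefore holds for all $x'>0$.

By (8), each bracket in (9) has conditional expectation at most
$$C\delta^2\sum_i\frac{1+1/(kx_{s,i})}{\phi''(x_{s,i})}\le C\delta^2\sum_i\Big(x_{s,i}+\sqrt{x_{s,i}/d}\Big)\le2C\delta^2 .$$
Concavity gives $f(x^\circ)-f(x_s)\le\nabla f(x_s)^\top(x^\circ-x_s)$ and $f(w^*)-f(x^\circ)\le(2+\rho)\delta$. Combining these with (8) and (9),
$$\mathbb E\mathcal R(T)\lesssim(1+\rho)\Big(\frac{d/k+\ln d}\delta+\delta T\Big)+\frac{\rho T}m .$$
Since $k\asymp m\asymp1/c$, the choice of $\delta$ proves (b). ∎

### C.2 Proof of Theorem 4

In parts (a) and (b) we prove the two terms separately. This suffices, because a maximum is at least half the sum.

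**Part (a).** Take $\Sigma_0=I$. Under the base instance, every action has utility at most $-\rho/m$, and the uniform vector on any $m$ arms attains this value. We apply Lemma 4 and (1) twice.

For the $d$ mean alternatives, take $\gamma=\varepsilon/m$, $\nu=m$ and $\iota=m\varepsilon^2$. With $\varepsilon=c_0\min\{1,\sqrt{d/(mT)}\}$, this gives $R^*_{\rm SB}\gtrsim c^{3/2}\min\{T,\sqrt{dT}\}$.

For the $\binom d2$ pair alternatives, take $\gamma=2\rho\varepsilon/m^2$, $\nu=\binom m2$ and $\iota=m^2\varepsilon^2$. With $\varepsilon=c_0\min\{1,d/(m\sqrt T)\}$, this gives $R^*_{\rm SB}\gtrsim c^3\rho\min\{T,d\sqrt T\}$.

**Part (b).** If $c>1/8$, then $m\le7$ and part (a) applies. So assume $c\le1/8$.

We use $4n$ arms, where $n=\lfloor d/4\rfloor\ge7$. Any remaining arms are exact copies of one of these. Merging the weights of copies preserves feasibility, utility and feedback, so we may ignore them.

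*Step (i): the base instance.* Let $G_1,G_2$ be disjoint sets of $n$ labels each. Every label $p$ has a main arm, with weight $x_p$, and a key arm, with weight $y_p$. Let $x(G)$ and $y(G)$ denote sums over a class $G$. Let $\tau$ be the sum of all coordinates of $w=(x,y)\in\mathbb R^{4n}$. With $\beta=\frac12-c$ and $\sigma=c/4$, define the quadratic form
$$V(w)=\tau^2+\sum_{G\in\{G_1,G_2\}}\Big[(x(G)-\beta\tau)^2+(y(G)-c\tau)^2\Big]+\frac14\sum_p\Big[(y_p-\sigma x_p)^2+\sigma^2x_p^2\Big].$$
Define $\Sigma_0$ by $w^\top\Sigma_0w=V(w)/3$. Since $V\le3$ at every standard basis vector, the diagonal of $\Sigma_0$ is at most $1$. The inequality $(y-z)^2+z^2\ge(y^2+z^2)/3$ gives
$$\Sigma_0\succeq\frac{c^2}{576}I.\tag{10}$$

Call a feasible action *clean* if each class has exactly one active key, and every active main arm has its own key active.

A clean action is supported on the four arms of two labels $i\in G_1$ and $j\in G_2$. Let $v_0$ be the feasible action with $x_i=x_j=\beta$ and $y_i=y_j=c$. Since $\|v_0\|\le1$, every real vector $v$ on these four arms satisfies
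$$V(v)\ge\tau^2+\|v-\tau v_0\|^2\ge\|v\|^2/2.$$
Thus
$$\text{the submatrix of }\Sigma_0\text{ on the support of a clean action is at least }I/6.\tag{11}$$

*Step (ii): actions that are not clean are costly.* Let $V^*$ be the minimum of $V$ over feasible actions. Then $V^*\le V(v_0)\le1+c^2/2$. Let $w$ be feasible and not clean, and let $q\le1/c$ be its number of active main arms.

Suppose first that some class $G$ has no active key, or has at least two. Then $|y(G)-c|\ge c$, so
$$V(w)-V^*\ge c^2/2\ge c^3q/2.$$

Otherwise each class has one active key, and there are $q'\ge1$ active main arms whose keys are inactive. Note that $q\le q'+2\le3q'$. In each class, move the weight of these arms to the main arm $i$ whose key is active. The new action is feasible, and only the last sum in $V$ changes. If weight $\omega$ is moved within class $G$, then $V$ decreases by
$$\frac14\Big[2\sigma y_i\omega-2\sigma^2\Big(x(G)^2-\sum_{p\in G}x_p^2\Big)\Big]\ge\frac14\big[2\sigma c\,\omega-4\sigma^2\omega\big]=\sigma^2\omega .$$
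Here we used $x(G)^2-x_i^2\le2\omega$. The total weight moved is at least $cq'$, so $V(w)-V^*\ge c^3q'/16$.

Since $\Delta_0=\frac\rho3(V-V^*)$, in both cases $w$ is strictly suboptimal and
$$\Delta_0(w)\ge\rho c^3q/144.\tag{12}$$

Every optimal action is therefore clean. It also satisfies $(x(G)-\beta)^2\le c^2/2$, so $x(G)\ge\beta-c\ge1/4$ in both classes. The form $V$ is invariant under permutations of the labels within a class. Hence, for every $(i,j)\in G_1\times G_2$, some optimal action has $x_i,x_j\ge1/4$.

*Step (iii): a hidden covariance.* Use the $K=n^2$ pair alternatives formed by a main arm of $G_1$ and a main arm of $G_2$, with $\varepsilon=c_0\min\{c^8,d/\sqrt T\}$. By (10), these are valid instances. By Step (ii), we may take $\gamma=\rho\varepsilon/8$.

For clean $w$, (1) and (11) give $N(w)\le1$ and $\sum_aI_a(w)\le72\varepsilon^2$. For any other $w$, (1), (10) and (12) give
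$$N(w)\le q^2\le\frac qc,\qquad\sum_aI_a(w)\le\frac{C\varepsilon^2q}{c^5},\qquad\frac{\Delta_0(w)}\gamma\ge\frac{c^3q}{18\varepsilon}\ge\frac q{18c_0c^5}.$$
For small $c_0$, Lemma 4 applies with $\nu=1$ and $\iota=72\varepsilon^2$. It gives $R^*_{\rm SB}\gtrsim\rho\min\{c^8T,d\sqrt T\}$.

*Step (iv): a hidden mean.* Use the $K=n$ mean alternatives on the main arms of $G_1$, with $\varepsilon=c_0\min\{\kappa c^5,\sqrt{d/T}\}$ and $\gamma=\varepsilon/4$.

For clean $w$, we have $N(w)\le1$ and $\sum_aI_a(w)\le3\varepsilon^2$. For any other $w$,
$$N(w)\le q,\qquad\sum_aI_a(w)\le\frac{288\varepsilon^2q}{c^2},\qquad\frac{\Delta_0(w)}\gamma\ge\frac{\rho c^3q}{36\varepsilon}\ge\frac q{36c_0c^2}.$$
For small $c_0$, Lemma 4 applies with $\nu=1$ and $\iota=3\varepsilon^2$. It gives $R^*_{\rm SB}\gtrsim\min\{\kappa c^5T,\sqrt{dT}\}$.

**Part (c).** Apply Lemma 3 with $\varepsilon=\frac1{2000}\min\{1,\sqrt{d/(mT)}\}$. Since $d\ge256m$, we have $p\le1/64$.

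Let $T_i$ be the number of observations of arm $i$. Then $\mathrm{KL}(P_0^i\|P_1^i)=\frac52\varepsilon^2\,\mathbb E_0^iT_i$, and $\sum_i\mathbb E_0^iT_i\le2\sum_i\mathbb ET_i\le2mT$. By the inequalities of Pinsker and Jensen,
$$a_1\le\frac p{16}+\sqrt{\frac{5\varepsilon^2mT}{2d}}\le\frac1{512}.$$
So the Bayes regret is at least $\Gamma\varepsilon T/16\gtrsim(1+\rho)\min\{T,\sqrt{cdT}\}$. ∎
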